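# When Are Two Decoders Enough? Perceptual Lossy Compression with a Finite Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Wen and Liu showed that one encoder and a linear interpolation between two decoders attain the whole tradeoff between mean squared error and Wasserstein-2 perception. One of their decoders is allowed unlimited randomness. We ask whether the result survives when the decoder has only a finite random seed. We prove that it does if and only if the source is successively refinable from the rate of the message to the combined rate of the message and the seed. In that case the tradeoff has a closed form, and the perceptual decoder is the second layer of a scalable code run on coin flips. The equivalence holds for arbitrary sources in one shot and for memoryless sources in the limit of long blocks. For memoryless sources we also determine the tradeoff without assuming refinability. For every bounded scalar source with a density, two decoders fail for all but finitely many divisions of a given total rate. Finally, we give a source for which no encoder is optimal at both ends of the curve.

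## 1. Introduction

A lossy codec can aim for an output that is close to its input, or for one that is distributed like its input. The two goals conflict (Blau & Michaeli, 2019). For mean squared error (MSE) and the squared Wasserstein-2 distance, Yan et al. (2022) found that this distortion-perception (D-P) tradeoff has a simple structure. If $d_1$ is the least MSE at the given rate, the optimal curve is

$$D=d_1+\big(\sqrt{d_1}-\sqrt P\big)^2,\qquad 0\le P\le d_1. \tag{1}$$

One encoder attains all of it, by interpolation between a minimum MSE (MMSE) decoder and a posterior sampler.

The sampler has an input that this theorem does not count. It needs random bits, infinitely many if the source has a density. Without them there is no tradeoff to control, because no code with a deterministic decoder has better perception than the MMSE code. It is therefore natural to ask whether two decoders are still enough when the seed is finite.

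The answer is a classical property from scalable coding. A source is *successively refinable* if an optimal coarse description can be extended to an optimal fine one. Here the fine description is never sent, and the seed takes its place. Our contributions are the following.

- **A characterization.** Two decoders suffice if and only if the source is refinable. We give a closed-form lower bound on the D-P curve. Refinable sources attain it everywhere, and other sources attain it only at the MMSE endpoint (Theorem 1).
- **A coding theorem.** We determine the tradeoff among rate, seed rate, distortion and perception for every square-integrable memoryless source (Theorem 2).
- **Two failures.** For bounded scalar sources with a density, the two-decoder property is exceptional. For some sources even the encoder must depend on the perception level (Theorem 3).

With an unlimited seed every source is refinable, since the fine description can be lossless. This explains why (1) needs no hypothesis on the source.

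## 2. Related Works

### 2.1. Randomness in Perceptual Compression

The endpoint $D=2d_1$ of (1) is due to Yan et al. (2021). Freirich et al. (2021) proved that interpolation is optimal for a fixed observation. Qu et al. (2025) extended (1) to limited *common* randomness, and showed that a universal encoder need not exist when such randomness is present. All these works allow unlimited private randomness at the decoder. See Chen & Khisti (2026) for a survey.

The closest work on limited decoder randomness is Hamdi et al. (2024). They require near-perfect realism in total variation and treat finite seed rates for finite alphabets. Their criterion cannot be met by a continuous source with finite randomness, and it concerns one end of the D-P curve. Steinberg & Verdú (1996) showed that the randomness needed to simulate a source within a transport distance is given by its rate-distortion function. The perception floor below is an instance of this fact. The identification of Wasserstein approximation with quantization goes back at least to Pollard (1982).

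### 2.2. Successive Refinement

Successive refinement was studied by Koshelev (1980), Equitz & Cover (1991) and Rimoldi (1994). Under MSE, Gaussian sources are refinable, while some Gaussian mixtures are not (Chow & Berger, 1997). Zhang et al. (2021) and Yang et al. (2026) add perception constraints to systems that transmit two layers. Our system transmits one layer, and refinability emerges as the condition for interpolation to be optimal.

## 3. Theory for the D-P Tradeoff with a Finite Seed

### 3.1. Perceptual Compression with a Finite Seed

A *code* has a possibly stochastic encoder $E$, which maps the source $X$ to a message $Z\in\{1,\dots,M\}$, and a deterministic decoder $G$. The output is $Y=G(Z,U)$. The seed $U$ is uniform on $\{1,\dots,K\}$ and independent of $(X,Z)$. We treat two settings together.

- **One shot.** $X$ is any square-integrable random vector, $M$ and $K$ are fixed, and $n=1$.
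- **Memoryless.** $X$ consists of $n$ independent letters with a square-integrable law $\mu$ on $\mathbb R^N$. The blocklength $n$ is free. A sequence of sizes is allowed if $\limsup\frac1n\log_2M\le R$ and $\limsup\frac1n\log_2K\le S$.

Write $\|Y\|^2=\frac1n\mathbb E|Y|^2$, with inner product $\langle\cdot,\cdot\rangle$, and put $\sigma=\|X\|$. A code has distortion $\|X-Y\|^2$ and perception $\frac1nW_2^2(p_X,p_Y)$. A sequence of codes of allowed sizes *achieves* $(D,P)$ if the upper limits of these quantities are at most $D$ and $P$. Let $D(P)$ be the least achievable $D$, or $\infty$ if there is none. The minimum exists by a diagonal argument.

We say that **two decoders suffice** if there is a sequence of triples $(E,G_0,G_1)$ of allowed sizes with the following property. For every $P$ with $D(P)<\infty$, there is a sequence of real weights $\alpha$ for which $(E,\alpha G_0+(1-\alpha)G_1)$ achieves $(D(P),P)$.

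A *balanced quantizer* is a joint law of $(X',Z,U)$ on the same alphabets, in which $X'\sim p_X$ and $U$ is uniform and independent of $Z$. Here $U$ may depend on $X'$. Thus it is a two-stage quantizer that splits each cell into $K$ equally likely parts. Its errors are

$$e_1=\|X'-\mathbb E[X'|Z]\|^2,\qquad e_2=\|X'-\mathbb E[X'|Z,U]\|^2 .$$

For $i=1,2$, let $d_i$ be the least limit of $e_i$ along sequences of allowed sizes. In particular, $d_1$ is the ordinary least MSE. The source is **refinable** if a single sequence has both $e_1\to d_1$ and $e_2\to d_2$. Theorem 2 shows that for memoryless sources this is the classical notion.

Every balanced quantizer gives an encoder $p_{Z|X'}$ and two decoders,

$$G_d(z)=\mathbb E[X'|Z=z],\qquad G_p(z,u)=\mathbb E[X'|Z=z,U=u]. \tag{2}$$

In use, $G_p$ receives a fresh seed in place of the true second index.

### 3.2. Theoretical Results on Two Decoders

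**Theorem 1.** *Assume $d_1>0$. Assume $K\ge2$ in one shot, and $S>0$ in the memoryless setting. Then $d_2<d_1$, and the following hold.*

*i) $D(P)$ is finite exactly when $P\ge d_2$, and it equals $d_1$ for $P\ge d_1$. For $d_2\le P\le d_1$,*

$$D(P)\ \ge\ \Phi(P):=d_1+\Big(\sqrt{d_1-d_2}-\sqrt{P-d_2}\Big)^2. \tag{3}$$

*ii) These conditions are equivalent:*

- *(a) the source is refinable;*
- *(b) $D(P)=\Phi(P)$ for some $P\in[d_2,d_1)$;*
- *(c) two decoders suffice.*

*iii) Under these conditions $D=\Phi$ on $[d_2,d_1]$. The curve is achieved by $\alpha G_d+(1-\alpha)G_p$, where (2) is applied to a sequence with $(e_1,e_2)\to(d_1,d_2)$, and*

$$\alpha=\sqrt{\frac{P-d_2}{d_1-d_2}}.$$

The lower bound builds on an idea of Yan et al. (2022), that a transport plan from the source to the output can itself serve as an encoder. With a finite seed, that plan is a two-stage quantizer.

The main step is (c) $\Rightarrow$ (a). We first study the MMSE end of the curve and show that the perceptual decoder must average to the MMSE decoder. Otherwise, removing its bias and amplifying its noise would improve both criteria. At the other end of the curve, this identity forces the transport plan to be optimal at both stages. Appendix A gives the proof.

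**Remark 1.** Setting $d_2=0$ recovers (1) and the interpolation weight of Yan et al. (2022). For $P<d_1$,

$$\Phi(P)=d_1+\frac{(d_1-P)^2}{\big(\sqrt{d_1-d_2}+\sqrt{P-d_2}\big)^2}$$

is strictly increasing in $d_2$. Hence, if $d_2>0$, no point of (1) with $P<d_1$ can be reached.

**Remark 2.** Condition (c) does not prescribe the form of either decoder, and it allows extrapolation. The proof of (c) $\Rightarrow$ (a) uses optimality only at the two endpoints and along a sequence of levels increasing to $d_1$.

## 4. Optimal Coding for Memoryless Sources

### 4.1. The Exact Tradeoff

From now on, $A$ and $A'$ denote single letters with law $\mu$, and $W,V$ are square-integrable vectors in $\mathbb R^N$. Let

$$\delta(R)=\min\{\mathbb E|A-W|^2: I(A;W)\le R\}$$

be Shannon's distortion-rate function. Consider the constraints

$$I(A';W)\le R,\qquad I(A';W,V)\le R+S. \tag{4}$$

**Theorem 2.** *In the memoryless setting, the following hold for all $R,S\ge0$.*

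*i) Some sequence of balanced quantizers has $\limsup e_i\le a_i$ for $i=1,2$ if and only if some $(A',W,V)$ satisfies (4), $\mathbb E|A'-W|^2\le a_1$ and $\mathbb E|A'-V|^2\le a_2$. Hence $d_1=\delta(R)$ and $d_2=\delta(R+S)$, and refinability is successive refinability from $R$ to $R+S$.*

*ii) The tradeoff is*

$$D(P)=\min\ \mathbb E|A-W|^2+\mathbb E|V-W|^2, \tag{5}$$

*where the minimum is over $(A,A',W,V)$ satisfying (4) and*

$$I(A;W)\le R,\qquad \mathbb E[V|W]=W,\qquad \mathbb E|A'-V|^2\le P.$$

The pair $(A,W)$ describes the actual encoder. The triple $(A',W,V)$ describes the transport plan that certifies the perception. They must share the law of $W$, but may couple it to the source differently. The proof is in Appendix B.

**Remark 3.** A slightly longer seed makes up for a lack of refinability. Lastras & Berger (2001) proved that every scalar memoryless source has a two-stage description with no rate loss at the first stage and at most one bit of loss at the second. By Theorem 2 i), construction (2) and Remark 1, two decoders with seed rate $S+1$ therefore achieve the bound (3) for seed rate $S$.

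### 4.2. Failure of Two Decoders and of One Encoder

**Theorem 3.** *In the memoryless setting, the following hold.*

*i) Let $\mu$ be a law on $\mathbb R$ with a density and bounded support. For each $T>0$, there are only finitely many $R\in(0,T)$ for which two decoders suffice at rates $(R,S)=(R,T-R)$.*

*ii) There are a three-point source in $\mathbb R^2$ and rates $R,S>0$ for which no sequence of encoders achieves both $(d_1,d_1)$ and $(D(d_2),d_2)$, whatever decoders are used.*

For i), we show that refinability forces one exponential sum to divide another. For ii), we construct a source whose optimal reproductions at rates $R$ and $R+S$ lie on different lines. The two ends of the curve then require the encoder to describe different directions. The proof is in Appendix C.

## 5. Examples

### 5.1. The Memoryless Gaussian Source

The source $\mathcal N(0,1)$ is successively refinable, with $\delta(R)=4^{-R}$ (Equitz & Cover, 1991). Two decoders therefore suffice, and for $4^{-(R+S)}\le P\le4^{-R}$,

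$$D(P)=4^{-R}+\Big(2^{-R}\sqrt{1-4^{-S}}-\sqrt{P-4^{-(R+S)}}\Big)^2 .$$

### 5.2. The Uniform Source

Let $X$ be uniform on $[0,1]$. In one shot, the uniform quantizers with $M$ and $MK$ cells are optimal, nested and balanced. Two decoders thus suffice, with $d_1=1/(12M^2)$ and $d_2=d_1/K^2$. For long blocks of the same source, Theorem 3 i) shows that they almost never do.

### 5.3. One Gaussian Sample, One Message Bit and One Seed Bit

Let $X\sim\mathcal N(0,1)$ and $M=K=2$, so that $d_1=1-2/\pi\approx0.363$. The optimal four-level quantizer is unique (Kieffer, 1983). Its error is about $0.1175$. Its levels are about $\pm0.453$ and $\pm1.510$, with respective masses about $0.337$ and $0.163$ each (Max, 1960).

A code has at most four outputs, so its perception is at least this error, with equality only for this output law. The seed splits each message into two equal masses. The law can therefore be produced only by assigning the inner pair to one message and the outer pair to the other. Then $\mathbb E[Y|Z]=0$, and

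$$D(d_2)=2-d_2\approx1.88>5d_1.$$

Thus the factor-of-two cost of best perception also fails with a finite seed. The MMSE encoder has equally likely messages, so it cannot reach $d_2$ at all.

## 6. Conclusion

With a finite seed, interpolation between two decoders is optimal exactly for refinable sources. For other sources the tradeoff is strictly worse than (3) away from the MMSE endpoint, and the encoder may have to change along the curve. These results concern fixed-length codes without common randomness. We have not characterized the sources for which one encoder suffices with unrestricted decoders.

## A. Proof of Theorem 1

We suppress the index of each sequence. Passing to a subsequence preserves allowed sizes and achieved pairs.

**Basic identities.** For a code, put $X_d=\mathbb E[X|Z]$ and write $Y=m+\xi$ with $m=\mathbb E[Y|Z]$. Since $\mathbb E[X|Z,U]=X_d$,

$$\|X-Y\|^2=\|X-m\|^2+\|\xi\|^2=\|X-X_d\|^2+\|m-X_d\|^2+\|\xi\|^2. \tag{6}$$

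The triple $(X,Z,U)$ is itself a balanced quantizer, so $\liminf\|X-X_d\|^2\ge d_1$.

Glue an optimal coupling of $p_X$ and $p_Y$ to $(Z,U)$ along $Y$. This gives $X'\sim p_X$ for which $\|X'-Y\|^2$ is the perception of the code. Call $X'$ a *companion* of $Y$. Then $(X',Z,U)$ is a balanced quantizer, with errors $e_1,e_2$. Put $\hat X_1=\mathbb E[X'|Z]$ and $\hat X_2=\mathbb E[X'|Z,U]$.

Let $\tilde Y$ be any function of $(Z,U)$, decomposed as $\tilde m+\tilde\xi$ in the same way. Orthogonality gives

$$\|X'-\tilde Y\|^2=e_1+\|\hat X_1-\tilde m\|^2-2\langle X',\tilde\xi\rangle+\|\tilde\xi\|^2=e_2+\|\hat X_2-\tilde Y\|^2. \tag{7}$$

This is an upper bound on the perception of $\tilde Y$, with equality for $\tilde Y=Y$. In particular, $D(P)=\infty$ for $P<d_2$.

**The construction.** Apply (2) to a balanced quantizer. With a fresh seed, $(Z,U)$ has the same law as in the quantizer. By (6) and the calculation in (7), the decoder $\alpha G_d+(1-\alpha)G_p$ has

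$$\text{distortion}=e_1+(1-\alpha)^2(e_1-e_2),\qquad \text{perception}\le e_2+\alpha^2(e_1-e_2). \tag{8}$$

Taking $e_2\to d_2$ and $\alpha=0$ shows that $D(d_2)\le2\sigma^2$. Taking $e_1\to d_1$ and $\alpha=1$ shows that $D(P)=d_1$ for $P\ge d_1$.

**A quadratic upper bound.** There is a sequence with $e_1\to d_1$ and $e_2\to e$ for some $e<d_1$.

In one shot, take an optimal $M$-level quantizer. Since $d_1>0$, some coordinate of $X$ is nonconstant on some cell. Split that cell into $K$ quantile classes of this coordinate, breaking ties at random. Split the other cells at random. The error strictly decreases.

In the memoryless setting, let $(A',W)$ attain $\delta(R)$, and choose a finite-valued map $Q$ with $\mathbb E|A'-Q(A')|^2<d_1$. Using an independent coin, let $V=Q(A')$ with probability $p$ and $V=W$ otherwise. Then $\mathbb E|A'-V|^2<d_1$ and $I(A';W,V)\le R+pH(Q(A'))$. For small $p>0$, apply Theorem 2 i), whose proof does not use Theorem 1.

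Thus $d_2\le e<d_1$. By (8), for $e\le P\le d_1$,

$$D(P)\le d_1+\big(\sqrt{d_1-e}-\sqrt{P-e}\big)^2\le d_1+\frac{(d_1-P)^2}{d_1-e}. \tag{9}$$

**The lower bound, and (b) $\Rightarrow$ (a).** Suppose a sequence achieves $(D,P)$ with $D<\infty$ and $d_2\le P<d_1$. Pass to a subsequence on which $\|\xi\|\to t$ and the companion errors converge to $a_1\ge d_1$ and $a_2\ge d_2$. By (6), $D\ge d_1+t^2$. Moreover,

$$\langle X',\xi\rangle=\langle\hat X_2-\hat X_1,\xi\rangle\le\sqrt{e_1-e_2}\,\|\xi\|.$$

Hence (7) gives

$$P\ge a_1-2t\sqrt{a_1-a_2}+t^2\ge d_2+\big(\sqrt{a_1-d_2}-t\big)^2, \tag{10}$$

and therefore

$$t\ge\sqrt{a_1-d_2}-\sqrt{P-d_2}\ge\sqrt{d_1-d_2}-\sqrt{P-d_2}>0. \tag{11}$$

This proves (3).

If $D=\Phi(P)$, the two weak inequalities in (11) are equalities. Then $a_1=d_1$, and equality holds throughout (10). Since $t>0$, this forces $a_2=d_2$. The companions thus show that the source is refinable.

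**(a) $\Rightarrow$ (b), (c) and iii).** Let $(e_1,e_2)\to(d_1,d_2)$ in (8), with the stated $\alpha$. The resulting sequence achieves $(\Phi(P),P)$, which is optimal by (3). For $P>d_1$, take $\alpha=1$.

**(c) $\Rightarrow$ (a).** Let $Y_d$ and $Y_p$ be the interpolated outputs for $P=d_1$ and $P=d_2$. By (6),

$$\|X-X_d\|^2\to d_1,\qquad\|Y_d-X_d\|\to0.$$

Write $Y_p=X_d+b+\xi$, where $b$ is a function of $Z$ and $\mathbb E[\xi|Z]=0$. Both terms have bounded norm by (6). Pass to a subsequence on which $\|b\|\to B$ and $\|\xi\|\to t$. By (11), $t>0$. Thus $Y_p\ne Y_d$ eventually, and every interpolated output has the form $Y_d+s(Y_p-Y_d)$.

*Step 1: $B=0$.* Suppose $B>0$, and fix $\kappa>0$ with

$$(1+\kappa)^2t^2<t^2+B^2.$$

Put $P=d_1-\varepsilon$ with $0<\varepsilon<d_1-e$. The constants in the $O(\cdot)$ terms below do not depend on $\varepsilon$.

The weights used at level $P$ are bounded, by (6) and $t>0$. Along a further subsequence they converge to some $s$. The output

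$$Y=X_d+s(b+\xi)$$

differs from the interpolated output by $o(1)$ in norm, so it also achieves $(D(P),P)$. By (6) and (9),

$$s^2(B^2+t^2)\le D(P)-d_1\le\frac{\varepsilon^2}{d_1-e}. \tag{12}$$

Hence $s=O(\varepsilon)$.

Take a companion $X'$ of $Y$. Pass to a subsequence on which

$$e_1\to a_1\ge d_1,\qquad\|\hat X_1-X_d-sb\|\to r,\qquad\langle X',\xi\rangle\to\gamma.$$

Here $|\gamma|\le\sigma t$. By (7),

$$a_1+r^2-2s\gamma+s^2t^2\le P=d_1-\varepsilon. \tag{13}$$

Thus $2s\gamma\ge\varepsilon+r^2$. It follows that $s\ne0$ and $r=O(\sqrt\varepsilon)$.

Now consider the decoder with output

$$\tilde Y=X_d+(1+\kappa)s\xi.$$

Its distortion tends to $d_1+(1+\kappa)^2s^2t^2$, which is strictly less than $D(P)$ by (12). By (7) and (13), the upper limit of its perception is at most

$$
\begin{aligned}
&a_1+(r+|s|B)^2-2(1+\kappa)s\gamma+(1+\kappa)^2s^2t^2\\
&\qquad\le P-2\kappa s\gamma+2r|s|B+O(s^2)\\
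&\qquad\le P-\kappa\varepsilon+O(\varepsilon^{3/2}).
\end{aligned}
$$

For small $\varepsilon$ this is less than $P$, contradicting the definition of $D(P)$. Hence $B=0$.

*Step 2: refinability.* Now let $X'$ be a companion of $Y_p$. By (7),

$$e_2+\|\hat X_2-Y_p\|^2\le d_2+o(1).$$

Thus $e_2\to d_2$ and $\|\hat X_2-Y_p\|\to0$. Conditioning on $Z$ gives $\|\hat X_1-X_d-b\|\to0$. By Step 1, $\|\hat X_1-X_d\|\to0$. Therefore

$$e_1=\sigma^2-\|\hat X_1\|^2=\sigma^2-\|X_d\|^2+o(1)=\|X-X_d\|^2+o(1)\to d_1.$$

The source is refinable. ∎

## B. Proof of Theorem 2

We use two lemmas. The first is a standard single-letterization. The second uses soft covering, as in Cuff (2013) and Saldi et al. (2015).

**Lemma 1.** *Take a sequence $(X,X',Z,U)$ of allowed sizes with $X,X'\sim\mu^n$, and blocks $f(Z)$ and $g(Z,U)$ of bounded norm. Let $J$ be an independent uniform position in $\{1,\dots,n\}$. Along a subsequence, $(X_J,X'_J,f_J,g_J)$ converges in law to some $(A,A',W,V)$ with these properties.*

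- *It satisfies (4) and $I(A;W)\le R$.*
- *The mean squared distance between any two components is at most the lower limit, along the subsequence, of the corresponding squared norm.*
- *If $\mathbb E[g|Z]=f$, then $\mathbb E[V|W]=W$.*

*The information bounds also hold when $f$ is a pair of such blocks.*

*Proof.* The letters are independent, so

$$I(X_J;f_J)\le I(X_J;Z,J)=\frac1n\sum_jI(X_j;Z)\le\frac1n\log_2M.$$

The same calculation applies to $X'$ with $Z$, and to $X'$ with $(Z,U)$. Bounded second moments give tightness. Mutual information and mean squared distance are lower semicontinuous under weak convergence.

If $\mathbb E[g|Z]=f$, then $\mathbb E[(g_J-f_J)\varphi(f_J)]=0$ for every bounded continuous $\varphi$. This identity passes to the limit by uniform integrability. ∎

**Lemma 2.** *Suppose $A-W-(V,A')$ is a Markov chain satisfying (4) and $I(A;W)\le R$. Then there are codes of allowed sizes, maps $w(Z)$, and variables $X'\sim\mu^n$ coupled to $(Z,U)$, such that*

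$$
\begin{aligned}
\limsup\|X-Y\|^2&\le\mathbb E|A-V|^2,\\
\limsup\|X'-w(Z)\|^2&\le\mathbb E|A'-W|^2,\\
\limsup\|X'-Y\|^2&\le\mathbb E|A'-V|^2.
\end{aligned}
$$

*Proof.* We first reduce to finite-valued $W$ and $V$. Round their coordinates toward zero to multiples of $2^{-k}$ and clip them to $[-k,k]$, obtaining $\bar W,\bar V$. Keep the laws of $(A,\bar W)$ and $(A',\bar W,\bar V)$, and glue them conditionally independently given $\bar W$. The information constraints survive by data processing.

As $k\to\infty$, the three mean squared errors converge to the original ones. For the first error, this follows from the $L^2$ convergence of $\mathbb E[A|\bar W]$ and $\mathbb E[\bar V|\bar W]$ to $\mathbb E[A|W]$ and $\mathbb E[V|W]$, which holds by martingale convergence. A diagonal argument therefore reduces the claim to the finite-valued case.

Fix $\eta>0$, and put $M=\lceil2^{n(R+2\eta)}\rceil$ and $K=\lceil2^{nS}\rceil$. Draw words $w(z)$ independently from $p_W^n$. Given these, draw words $v(z,u)$ independently from $p_{V|W}^n(\cdot|w(z))$. Let $(Z,U)$ be uniform and set $Y=v(Z,U)$. Generate $\tilde X$ from $w(Z)$ through $p_{A|W}^n$. Generate $\tilde X'$ from $(w(Z),Y)$ through $p_{A'|W,V}^n$.

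Let $\ell_1$ and $\ell_2$ be the densities of $p^n_{A'|W}$ and $p^n_{A'|W,V}$ with respect to $\mu^n$. Given the codebook, $\tilde X'$ has density

$$L(x)=\frac1{MK}\sum_{z,u}\ell_2(x|w(z),v(z,u)),$$

whose mean over codebooks is $1$. Discard each term for which $\ell_1>2^{n(R+\eta)}$ or $\ell_2>2^{n(R+S+\eta)}$. By (4) and the law of large numbers, the discarded part has expected integral $o(1)$.

For fixed $x$, we have $\mathbb E[\ell_2|w(z)]=\ell_1$ and $\mathbb E\ell_1=1$. Conditioning on the words $w(z)$ therefore bounds the variance of the retained part by

$$\frac{2^{n(R+\eta)}}M+\frac{2^{n(R+S+\eta)}}{MK}\le2^{1-n\eta}.$$

Hence $\mathbb E\int|L-1|\,d\mu^n\to0$. The same argument without the second layer applies to $\tilde X$.

With the codebook random, the three per-letter squared errors converge in $L^1$ to their single-letter values. We can thus fix codebooks for which the three expected errors converge, and the laws of $\tilde X$ and $\tilde X'$ are within $o(1)$ of $\mu^n$ in total variation.

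Using fresh randomness, couple $\tilde X$ and $\tilde X'$ maximally to variables $X$ and $X'$ with law $\mu^n$. This increases the errors by at most $o(1)$, because the codeword letters are bounded and $|X|^2/n$ is uniformly integrable. The seed $U$ is independent of $(X,Z)$, so $p_{Z|X}$ and $v$ form a code. Finally, let $\eta\to0$ diagonally. ∎

**Part i).** For necessity, apply Lemma 1 with $X=X'$, $f=\mathbb E[X'|Z]$ and $g=\mathbb E[X'|Z,U]$. For sufficiency, apply Lemma 2 with $A$ independent of the other variables. The triples $(X',Z,U)$ are the required balanced quantizers. Taking $V=W$ gives $d_1=\delta(R)$, and taking $W$ constant gives $d_2=\delta(R+S)$.

**Part ii).** Given a sequence achieving $(D(P),P)$, apply Lemma 1 to its companions, with $f=\mathbb E[Y|Z]$ and $g=Y$. By (6), the limit is feasible for (5) and has objective at most $D(P)$.

Conversely, any feasible point can be reglued so that $A-W-(V,A')$ is Markov. Its objective then equals $\mathbb E|A-V|^2$, because $\mathbb E[V|W]=W$. Lemma 2 achieves this distortion with perception at most $P$. ∎

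## C. Proof of Theorem 3

We use the classical optimality conditions (Csiszár, 1974; see Kostina & Tuncel, 2017, Section IV). Information is measured in nats in this appendix.

Fix $\beta>0$. A coupling $(A,W)$ with $W\sim q$ minimizes $I(A;W)+\beta\mathbb E|A-W|^2$ if and only if its density with respect to $\mu\otimes q$ is

$$\frac{e^{-\beta|x-w|^2}}{F_q(x)},\qquad F_q(x)=\int e^{-\beta|x-w|^2}q(dw), \tag{14}$$

and

$$c(v):=\int\frac{e^{-\beta|x-v|^2}}{F_q(x)}\,\mu(dx)\le1\quad\text{for all }v.$$

In that case $c(W)=1$ and $W=\mathbb E[A|W]$ almost surely. The optimal laws $q$ are the maximizers of $\int\ln F_q\,d\mu$. By strict concavity of the logarithm, they all have the same $F_q$ $\mu$-almost everywhere, and hence the same $c$.

A minimizer attains $\delta$ at its own rate, and every coupling attaining $\delta$ at that rate is a minimizer. Conversely, suppose $R>0$ and $\delta(R)>0$. By convexity of $\delta$, the couplings attaining $\delta(R)$ are minimizers for a common $\beta>0$, and they have $I(A;W)=R$.

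### C.1. Bounded Scalar Sources

Since $\mu$ has a density, $\delta$ is positive at every finite rate. The function $F_q$ is bounded away from zero on the support of $\mu$. So $c$ is analytic and vanishes at infinity, and $\{c=1\}$ is finite. Every optimal $q$ therefore has finite support, as in Fix (1978) and Rose (1994).

For an optimal coupling at rate $R$, define the finite exponential sum

$$\Lambda_R(x)=e^{\beta x^2}F_q(x)=\sum_wq(w)e^{-\beta w^2}e^{2\beta wx}.$$

By (14), the channel from $A$ to $W$ selects a term of this sum with probability proportional to its value at $A$. Multiplying the sum by a monomial $Ce^{ux}$ does not change these probabilities. Hence $\Lambda_R$, known up to a monomial factor, determines $R=I(A;W)$.

Fix $T$ and a corresponding multiplier. The sum $\Lambda_T$ is then determined $\mu$-almost everywhere, and so everywhere by analyticity.

Suppose two decoders suffice at $(R,T-R)$. Theorems 1 and 2 give $W$ and $V$, optimal at rates $R$ and $T$, with $I(A;W,V)\le T=I(A;V)$. Thus $A-V-W$ is Markov. For a fixed atom $w$ of $W$,

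$$\Pr(W=w|A=x)=\sum_v\Pr(W=w|V=v)\Pr(V=v|A=x).$$

The left side is a monomial divided by $\Lambda_R(x)$. The right side is a finite exponential sum with positive coefficients, divided by $\Lambda_T(x)$. By analyticity,

$$\Lambda_T=\Lambda_R\Gamma$$

on all of $\mathbb R$, where $\Gamma$ is a finite exponential sum with positive coefficients.

Multiply by monomials so that the least exponent in each of the three sums is zero. There is no cancellation, so all exponents of $\Lambda_R$ and $\Gamma$ occur in $\Lambda_T$. The exponents of $\Lambda_T$ generate a free abelian group of finite rank. The factorization therefore takes place in a fixed ring of real Laurent polynomials in finitely many variables.

This ring has unique factorization, and its units are the monomials. So $\Lambda_T$ has finitely many divisors up to monomial factors. Only finitely many values of $R$ are possible. ∎

### C.2. A Source with No Universal Encoder

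Let $\mu_\varepsilon$ give mass $(1-\varepsilon)/2$ to each of $(\pm1,0)$, and mass $\varepsilon$ to $x_0=(2,1)$.

*Step 1: the optimal reproductions lie on different lines.* Fix $\rho\in(0,1)$ and define $\beta$ by $\rho=\tanh(2\beta\rho)$. For $\varepsilon=0$, the uniform law $q_0$ on $(\pm\rho,0)$ gives

$$c_0(v)=e^{\beta(\rho^2-|v|^2)}\frac{\cosh(2\beta v_1)}{\cosh(2\beta\rho)}.$$

The derivative of $\ln c_0$ in $v_1$ is $2\beta(\tanh(2\beta v_1)-v_1)$. By strict concavity of $\tanh$ on $(0,\infty)$, the function $c_0$ has exactly two maximizers, $(\pm\rho,0)$. Both have value $1$ and a negative definite Hessian. Thus $q_0$ is optimal. It is the only optimal law, since any such law is supported on these two points and has mean zero.

For $\varepsilon>0$, optimal laws are supported on the triangle spanned by the source, because $W=\mathbb E[A|W]$. On laws supported there, $\int\ln F_q\,d\mu_\varepsilon$ is jointly continuous in $(q,\varepsilon)$. By compactness, the optimal laws converge to $q_0$ as $\varepsilon\to0$. Consequently $c_\varepsilon\to c_0$ in $C^2$ on compact sets.

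For small $\varepsilon$, the maximizers of $c_\varepsilon$ in the triangle therefore lie in two small discs about $(\pm\rho,0)$, on which $c_\varepsilon$ is strictly concave. So every optimal law has the same two atoms $w_\pm$, and $w_\pm\to(\pm\rho,0)$.

The second coordinate of $w_\pm$ equals $\Pr(A=x_0|W=w_\pm)$. By (14), this is

$$\varepsilon\big(1\pm\tanh(4\beta\rho)+o(1)\big).$$

Since $\tanh(4\beta\rho)=2\rho/(1+\rho^2)$, the line through the two atoms has slope

$$\frac{2\varepsilon}{1+\rho^2}+o(\varepsilon).$$

Take $\rho=1/3$ and $\rho=2/3$. At $\varepsilon=0$ the two channels are binary symmetric, with crossover probabilities $1/3$ and $1/6$. Fix $\varepsilon>0$ so small that the two rates satisfy $0<R<T$ and the two slopes differ. Put $S=T-R$, and translate the source to have mean zero. Every optimal reproduction at rate $R$ now lies on a line $L_1$ through the origin. Every optimal reproduction at rate $T$ lies on a different such line $L_2$.

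*Step 2: consequences of a common encoder.* Suppose one sequence of encoders serves both endpoints. By (6), $\|X-X_d\|^2\to d_1$. Let $Y$ be the output at $P=d_2$. Apply Lemma 1 to its companions, with $f=(X_d,\mathbb E[Y|Z])$ and $g=Y$.

We obtain a minimizer $(A,A',W,V)$ of (5) at $P=d_2$, together with a variable $W_0$ such that

$$I(A;W_0,W)\le R,\qquad\mathbb E|A-W_0|^2\le d_1.$$

Thus $W_0$ is optimal at rate $R$, with atoms $w_\pm\in L_1$, and $A-W_0-W$ is Markov. Also, $V$ is optimal at rate $T$. Hence $V$ and $W=\mathbb E[V|W]$ take values in $L_2$.

At $P=d_2$, every feasible point has $\mathbb E|V|^2=\sigma^2-d_2$. Its objective in (5) is therefore

$$2\sigma^2-d_2-2\,\mathbb E[A\cdot W]. \tag{15}$$

A positive value of $\mathbb E[A\cdot W]$ is feasible. Indeed, take $A=A'$, and use an independent coin to let $W$ equal an optimal $V$ with probability $R/T$, and $0$ otherwise. Our minimizer thus has $\mathbb E[A\cdot W]>0$.

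*Step 3: a better encoder.* Put

$$\pi(x)=\Pr(W_0=w_+|A=x),\qquad u=\mathbb E[W|W_0=w_+]-\mathbb E[W|W_0=w_-].$$

Then $0<\pi<1$, $u\in L_2$, and $\mathbb E[A\cdot W]=\mathbb E[\pi(A)A]\cdot u$. In particular $u\ne0$, so $u\notin L_1$.

Choose $y\perp L_1$ with $y\cdot u>0$. The three source points are affinely independent, so there is a function $h$ with $\mathbb Eh(A)=0$ and $\mathbb E[h(A)A]=y$. For small $\tau>0$, replace $\pi$ by $\pi+\tau h$, and keep the channel from $W_0$ to $W$. The laws of $W_0$ and $W$ do not change, and $\mathbb E[A\cdot W]$ increases by $\tau\,y\cdot u$.

Let $\beta$ be the multiplier at rate $R$. By (14), the log-odds of $\pi(x)$ equal $2\beta x\cdot(w_+-w_-)$ plus a constant. Hence the derivative of $I(A;W_0)$ at $\tau=0$ is

$$\mathbb E\Big[h(A)\ln\frac{\pi(A)}{1-\pi(A)}\Big]=2\beta\,y\cdot(w_+-w_-)=0.$$

The new coupling therefore has $I(A;W)\le R+O(\tau^2)$. Mix it with the product of its marginals, giving the product a weight of order $\tau^2$. By convexity this restores $I(A;W)\le R$, and it lowers $\mathbb E[A\cdot W]$ by only $O(\tau^2)$.

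Keep the law of $(A',W,V)$ unchanged. For small $\tau$, we obtain a feasible point with a strictly smaller value of (15). This contradicts minimality. ∎
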